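# Weakly Colored Noise Can Trap Kalman Policy Learning under Singular Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian regularization makes the prediction error of a constant-gain filter gradient dominated even when the noise covariances are singular. This guarantee assumes exactly white noise. We determine how far it extends when the noise spectrum lies within a factor $1\pm\epsilon$ of white. Consider any observable system with a full-row-rank output matrix, a stabilizing optimal gain, and a singular nonzero innovation covariance. As the regularization factor $\gamma$ tends to zero, the largest $\epsilon$ that preserves gradient dominance on a fixed sublevel set is of order $\sqrt\gamma$, and no other fixed smooth penalty improves this order. Beyond the threshold, the loss can be large. For every nonsymmetric two-state system with both states measured and a simple eigenvalue $a>1$, and for every small $\epsilon$, we construct rank-one noise that traps continuation in $\gamma$. Every descent run that starts in a prescribed sublevel set and solves its stages accurately stays a factor of nearly $a^2$ above the error of the Kalman gain. Replacing the trace of the error covariance by its log-determinant gives a tolerance that depends only on the dimensions and the stability margin.

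## I. Introduction

The Kalman filter [1] is the optimal linear estimator for a linear system driven by white noise of known covariance. When the covariances are unknown, classical adaptive methods recover the gain from innovation correlations [2], [3]. Whiteness is itself an idealization, since the noise terms also absorb unmodeled dynamics. The filter tolerates this well: a relative error $\epsilon$ in the noise spectrum changes the mean-squared error of every linear filter by a factor of at most $1\pm\epsilon$.

Policy optimization offers another route to the gain. On the control side, its success rests on gradient dominance of the linear quadratic regulator cost, which makes local search globally convergent [4], [5]. Degenerate excitation can interfere with this, for instance by driving the gradient flow into the stability boundary [6].

For estimation, Talebi, Taghvaei and Mesbahi [7] established gradient dominance of the output prediction error under positive definite covariances. Belabbas and Olshevsky [8] treated the predictor–corrector form. Simpson and Diehl [9] proved unimodality for innovation models and listed the influence of model mismatch as an open question. Earlier uniqueness theorems for correctly specified time series models appear in [10], [11], and misspecified fits are known to admit several local optima [12]. Closest to our work, Bier and Talebi [13] handle singular covariances by adding a Riemannian penalty and decreasing its weight $\gamma$ geometrically. They motivate the problem by unmodeled dynamics and structured disturbances, and they analyze white noise. It has remained unclear whether the benign landscape has any margin against color as $\gamma\to0$.

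In this paper, we find the order of that margin and show what can happen outside it. The effect involves more than one output. When some combination of the outputs is perfectly predictable, the gain acting on its residual has no influence on the optimal white-noise cost. Under colored noise, this spare part of the filter is used to fit the color. The benefit is only of order $\epsilon^2$, but it creates barriers that local search cannot cross once $\gamma\ll\epsilon^2$.

After formulating the problem (§II), we make four contributions. First, when the white-noise problem has a stabilizing optimal gain, we prove gradient dominance on a fixed sublevel set for $\epsilon\le c\sqrt\gamma$ (§III). Second, we show that this order is optimal, for every fixed smooth penalty, whenever the innovation covariance is singular and nonzero and the output matrix has full row rank (§IV). Third, on an open set of unstable two-state systems, we construct arbitrarily weakly colored noise that traps descent-based continuation far above the optimal error. Its covariance depends on $\epsilon$ (§V). Fourth, we show that a determinant cost avoids the obstruction under a stability margin (§VI). We conclude in §VII.

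## II. Background and Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+\xi(t),\qquad y(t)=Hx(t)+\omega(t),$$
where $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$, and the known pair $(A,H)$ is observable. The noise $(\xi,\omega)$ is real, zero-mean and stationary, with a bounded spectral density $N(z)$ on $|z|=1$. The model of [13] is
$$N\equiv N_0:=\operatorname{diag}(Q,R),\qquad Q,R\succeq0 .$$
We call the noise **$\epsilon$-white** if
$$(1-\epsilon)N_0\preceq N(z)\preceq(1+\epsilon)N_0\quad\text{for all }|z|=1.\tag{1}$$
In particular, the noise-free directions remain exactly noise-free.

### A. Regularized Kalman policy optimization

Let $A_L=A-LH$ and $\mathcal S=\{L:\rho(A_L)<1\}$. For $L\in\mathcal S$, the filter
$$\hat x(t+1)=A\hat x(t)+L\nu(t),\qquad \nu(t)=y(t)-H\hat x(t),$$
maps the noise to the residual $\nu$ through
$$T_L=[\,G_L\;\;U_L\,],\qquad G_L=H(zI-A_L)^{-1},\qquad U_L=I-G_LL .$$
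Write $\int$ for the average over the unit circle. The steady-state prediction error is
$$J(L)=\int\operatorname{tr}(T_LNT_L^*),$$
and $J^0$ denotes this cost for $N\equiv N_0$. The regularized cost of [13] is
$$J_{\rm R}(L,\gamma)=J(L)+\gamma\,\Omega(L),\qquad \Omega(L)=\operatorname{tr}[(I+LL^\top)Y_L],$$
where $Y_L=\int G_L^*G_L\succ0$ is the observability Gramian of $(A_L,H)$. Note that $\int T_LT_L^*\succeq I$ and $\int\operatorname{tr}(T_LT_L^*)=m+\Omega(L)$.

We use one result from earlier work: *for observable $(A,H)$, every sublevel set of $\Omega$ is a compact subset of $\mathcal S$.* This is [8, Lemma 5.1] with identity covariances; see also [7] and [13, Proposition 2].

Let $\mathcal S_{(\alpha,\gamma)}=\{L\in\mathcal S:J_{\rm R}(L,\gamma)\le\alpha\}$. The cost is **gradient dominated** on this set if, for some finite $C$,
$$J_{\rm R}(L,\gamma)-\min_{\mathcal S}J_{\rm R}(\cdot,\gamma)\le C\,\|\nabla J_{\rm R}(L,\gamma)\|_F^2\qquad\text{for all }L\in\mathcal S_{(\alpha,\gamma)}.$$

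The convergence theorem of [13] compares its iterates with an unregularized optimal gain. We make its existence explicit.

**Assumption 1.** $J^0$ attains its minimum $J^*$ at some $L^*\in\mathcal S$.

### B. Residual spectra

**Notation.** For matrix functions on the circle, $\|f\|_2^2=\int\|f\|_F^2$, and $\|f\|_\infty$ is the supremum of the operator norm. A function is *strictly causal* if its Fourier series contains only negative powers of $z$; such a function has average zero. We write $p_L(z)=\det(zI-A_L)$, and $\underline\lambda$ for the smallest eigenvalue.

For a bounded spectral density $\Phi$ and a constant $\Pi=\operatorname{diag}(\Pi_1,\Pi_2)\succeq0$, put
$$S_L=T_L\Phi T_L^*,\quad \Gamma_L=\int S_L,\qquad S^0_L=T_L\Pi T_L^*,\quad\Sigma_L=\int S_L^0 .$$
The regularized problem corresponds to $\Phi=N+\gamma I$ and $\Pi=N_0+\gamma I$, for which $\operatorname{tr}\Gamma_L=J_{\rm R}(L,\gamma)+m\gamma$. The following identities are standard. Part 3 is the innovation correlation formula used in [2].

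**Lemma 1.** *Let $L,L'\in\mathcal S$ and $V\in\mathbb R^{n\times m}$. Put $\chi=G_L(L'-L)$ and $\psi=G_LV$.*

1. *$T_L=(I+\chi)T_{L'}$ and $\det(I+\chi)=p_{L'}/p_L$.*
2. *$\mathrm d\Gamma_L[V]=-\int(\psi S_L+S_L\psi^*)$, $\ \nabla\operatorname{tr}\Gamma_L=-2\int G_L^*S_L$, and*
$$\mathrm d^2\operatorname{tr}\Gamma_L[V,V]=2\int\operatorname{tr}(\psi S_L\psi^*)+4\operatorname{Re}\int\operatorname{tr}(\psi^2S_L).\tag{2}$$
3. *$S_L^0=\Sigma_L+G_LE_L+(G_LE_L)^*$ for a constant matrix $E_L$. For any $W\succ0$, we have $\int G_L^*WS_L^0=0$ if and only if $S^0_L$ is constant.*
4. *If $S^0_{L'}$ is constant, then $\Sigma_L=\Sigma_{L'}+\int\chi\Sigma_{L'}\chi^*$.*

*Proof.* The resolvent identity gives $G_L=(I+\chi)G_{L'}$, and hence $(I+\chi)U_{L'}=U_L$. Sylvester's determinant identity completes part 1. Part 2 follows by expanding $S_{L+V}=(I+\psi)^{-1}S_L(I+\psi)^{-*}$.

For part 3, let $X$ be the state error covariance under white noise of covariance $\Pi$. For $k\ge1$,
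$$\mathbb E[\nu(t+k)\nu(t)^\top]=HA_L^{k-1}E_L,\qquad E_L=A_LXH^\top-L\Pi_2 .$$
This gives the representation. It follows that $\int G_L^*WS_L^0=(\int G_L^*WG_L)E_L$, and the first factor is positive definite by observability. Part 4 follows from part 1 and $\int\chi=0$. ∎

If $\Pi\succ0$, then $\operatorname{tr}\Sigma_L\ge\underline\lambda(\Pi)\Omega(L)$, so $\operatorname{tr}\Sigma_L$ has a minimizer $L_\Pi$, the Kalman gain. By Lemma 1, it is the only stationary point, its Hessian is positive definite, and $\Sigma_L\succeq\Sigma_{L_\Pi}\succ0$ for all $L$. We write $L_\gamma^*$ for this gain when $\Pi=N_0+\gamma I$.

Under Assumption 1, the same lemma with $\Pi=N_0$ gives
$$T_{L^*}N_0T_{L^*}^*\equiv\Sigma^*,\qquad\int T_LN_0T_L^*\succeq\Sigma^*\quad(L\in\mathcal S).\tag{3}$$
The constant $\Sigma^*$ is the **innovation covariance**. It is singular, for example, whenever $\operatorname{rank}Q+\operatorname{rank}R<m$.

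## III. Gradient Dominance under Colored Noise

We show that all relevant stationary points are nondegenerate minima and then count them. This strategy is familiar from rational approximation [14]. The main task is to lose only the square root of the condition number of the residual covariance.

**Lemma 2.** *Given $n,m$ and $\bar\rho<1$, there are constants $\mu_0,C>0$ with the following property for every observable system. Let $\Pi\succ0$, $\rho(A_{L_\Pi})\le\bar\rho$, and $-\epsilon\Pi\preceq\Phi-\Pi\preceq\epsilon\Pi$. Let $L$ be a stationary point of $\operatorname{tr}\Gamma_L$, and let $\kappa$ be the condition number of $\Sigma_L$. If $\mu:=\epsilon\sqrt\kappa\le\mu_0$, then*
$$\|\Sigma_L^{-1/2}S_L\Sigma_L^{-1/2}-I\|_\infty\le C\mu,\qquad \mathrm d^2\operatorname{tr}\Gamma_L[V,V]\ge\|G_LV\Sigma_L^{1/2}\|_2^2 .$$

*Proof.* We drop the subscript $L$, and all constants depend only on $n,m,\bar\rho$. Put $\lambda=\underline\lambda(\Sigma)$, $D=S-S^0$ and $\phi=GE$. For any $M$, write $\tilde M=\Sigma^{-1/2}M\Sigma^{-1/2}$.

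*Step 1: a mean-square bound.* We have $\pm\tilde D\preceq\epsilon\tilde S^0$. Hence $\operatorname{tr}[(\epsilon\tilde S^0-\tilde D)(\epsilon\tilde S^0+\tilde D)]\ge0$, which says that $\|\tilde D\|_F\le\epsilon\|\tilde S^0\|_F$.

Stationarity reads $YE=-\int G^*D$. Thus $-\phi\Sigma^{-1/2}$ is the orthogonal projection of $D\Sigma^{-1/2}$ onto the functions $GV$ with $V$ constant. Therefore
$$\|\phi\Sigma^{-1/2}\|_2\le\|\Sigma^{1/2}\tilde D\|_2\le\mu\sqrt\lambda\,\|\tilde S^0\|_2 .$$
Since $\tilde S^0-I=\tilde\phi+\tilde\phi^*$, we get $\|\tilde S^0-I\|_2\le2\mu\|\tilde S^0\|_2$. For $\mu\le1/4$, this gives $\|\tilde S^0\|_2\le2\sqrt m$, and so
$$\|\phi\Sigma^{-1/2}\|_2\le2\mu\sqrt{m\lambda},\qquad\|\tilde S^0-I\|_2\le4\mu\sqrt m.\tag{4}$$

*Step 2: a stability margin.* We claim that $\rho(A_L)\le\rho'$ for some constant $\rho'<1$ once $\mu$ is small. By Lemma 1,
$$\det\tilde S^0=\vartheta\,|p_{L_\Pi}/p_L|^2,\qquad\vartheta=\det\Sigma_{L_\Pi}/\det\Sigma\in(0,1].$$
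If the claim fails, there is a sequence of instances with $\mu\to0$ and $\rho(A_L)\to1$. Pass to a subsequence along which $\vartheta\to\vartheta_\infty$, $p_{L_\Pi}\to p'$, $p_L\to p$, and, by (4), $\tilde S^0\to I$ almost everywhere.

Then $\vartheta_\infty|p'|^2=|p|^2$ on the circle. As $p$ is monic, $\vartheta_\infty>0$. But $p$ has a root on the circle and $p'$ has none, a contradiction.

*Step 3: uniform bounds.* Each entry of $\phi\Sigma^{-1/2}$ is a polynomial of degree less than $n$ divided by $p_L$, and $(1-\rho')^n\le|p_L|\le2^n$ on the circle. The supremum of each entry is therefore at most a constant times its $L^2$ norm.

By (4), $\|\phi\Sigma^{-1/2}\|_\infty\le C\mu\sqrt\lambda$. It follows that $\|\tilde S^0-I\|_\infty\le C\mu$ and $\|\tilde D\|_\infty\le C\epsilon$. Consequently,
$$\|\tilde S-I\|_\infty\le C\mu,\qquad\|\Sigma^{-1/2}(\phi^*+D)\|_\infty\le C\mu\sqrt\lambda.\tag{5}$$

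*Step 4: the Hessian.* The function $\psi^2(\Sigma+\phi)$ is strictly causal, so it does not contribute to $\int\operatorname{tr}(\psi^2S)$. By (5),
$$\Big|\int\operatorname{tr}(\psi^2S)\Big|=\Big|\int\operatorname{tr}\big[\psi\Sigma^{1/2}\cdot\Sigma^{-1/2}(\phi^*+D)\cdot\psi\big]\Big|\le C\mu\sqrt\lambda\,\|\psi\Sigma^{1/2}\|_2\|\psi\|_2 .$$
Also $\sqrt\lambda\,\|\psi\|_2\le\|\psi\Sigma^{1/2}\|_2$. Hence (2) is at least $(2-C\mu)\|\psi\Sigma^{1/2}\|_2^2$, which proves the lemma for small $\mu_0$. ∎

**Lemma 3.** *Let $f_t(L)$ be smooth on $[0,1]\times\mathcal S$, with $|\partial_tf_t|\le K$. Suppose that $\mathcal C=\{f_0\le\ell+2K\}$ is compact, that $f_0$ has only one stationary point, and that every stationary point of every $f_t$ in $\mathcal C$ has an invertible Hessian. Then $f_1$ has at most one stationary point in $\{f_1\le\ell\}$.*

*Proof.* By the implicit function theorem, such a point starts a locally unique branch $L(t)$ of stationary points. Along it, $\frac{d}{dt}f_t(L(t))=\partial_tf_t$. Thus $f_t(L(t))\le\ell+K$, and $L(t)\in\mathcal C$.

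Compactness and nondegeneracy extend the branch to $t=0$, where all branches meet. By local uniqueness, branches that meet coincide. ∎

The next theorem uses a hypothesis slightly weaker than (1). We need this extra room in §V.

**Theorem 1.** *Under Assumption 1, for every $\alpha>0$ there is $c>0$, depending only on $(A,H,Q,R,\alpha)$, with the following property. Let $0<\gamma\le1$ and*
$$-\epsilon(N_0+\gamma I)\preceq N-N_0\preceq\epsilon(N_0+\gamma I),\qquad\epsilon\le c\sqrt{\gamma+\underline\lambda(\Sigma^*)}.\tag{6}$$
*If $\mathcal S_{(\alpha,\gamma)}$ is nonempty, then it contains exactly one stationary point of $J_{\rm R}(\cdot,\gamma)$, and the cost is gradient dominated on it.*

*Proof.* Comparing the white-noise costs of $L_\gamma^*$ and $L^*$ gives $\Omega(L_\gamma^*)\le\Omega(L^*)$. By compactness, $\rho(A_{L_\gamma^*})\le\bar\rho<1$ uniformly in $\gamma$.

Choose $c$ so that (6) forces $\epsilon\le1/2$. Let $\Pi=N_0+\gamma I$, and let $f_t=\log\operatorname{tr}\Gamma_L$ for the density $\Phi_t=\Pi+t(N-N_0)$. Then $|\partial_tf_t|\le\epsilon/(1-\epsilon)\le1$.

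Take $K=1$ and $\ell=\log(\alpha+m)$ in Lemma 3. On the compact set $\mathcal C$, (3) gives
$$\big(\gamma+\underline\lambda(\Sigma^*)\big)I\preceq\Sigma_L\preceq e^2(\alpha+m)I .$$
Hence $\epsilon\sqrt\kappa\le ce\sqrt{\alpha+m}$, which is at most $\mu_0$ for small $c$. By Lemma 2, every stationary point of every $f_t$ in $\mathcal C$ has a positive definite Hessian. By Lemma 3, the global minimizer is the only stationary point in $\mathcal S_{(\alpha,\gamma)}$.

Gradient dominance holds near this minimizer because its Hessian is positive definite. On the rest of the compact sublevel set, the gradient is bounded away from zero. ∎

## IV. A Matching Lower Bound for Every Regularizer

We now show that the square root comes from the prediction error itself. The proof constructs a coloring that is invisible to second order at a given gain but can be exploited elsewhere.

**Theorem 2.** *Let Assumption 1 hold, let $H$ have full row rank, and let $\Sigma^*$ be singular and nonzero. There are a compact set $\mathcal K\subset\mathcal S$ and a constant $c>0$ with the following property.*

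*Let $\Psi:\mathcal S\to[0,\infty)$ be any $C^2$ penalty. Let $0<\epsilon<1$ and $\gamma>0$ satisfy $\gamma\max_{\mathcal K}\Psi\le c\epsilon^2$, and let $\bar L$ minimize $J^0+\gamma\Psi$. Then there is an $\epsilon$-white noise for which:*

1. *$\bar L$ is a stationary point of $J+\gamma\Psi$, with the same value and Hessian as under white noise;*
2. *its value exceeds $\inf_{\mathcal S}(J+\gamma\Psi)$ by at least $c\epsilon^2$.*

*In particular, for $\Psi=\Omega$, the gain $L_\gamma^*$ is a strict local minimizer that is not global.*

*Proof.* Choose unit vectors with $\Sigma^*u_0=0$ and $\Sigma^*u_1=\sigma u_1$, where $\sigma>0$. Choose $v$ with $Hv=u_0+u_1$, and write $G=G_{L^*}$.

For small $t$, the gain $L_t=L^*+tvu_0^\top$ is stabilizing. Lemma 1 gives
$$T_{L_t}=\Big(I-\frac{t\,Gvu_0^\top}{1+t\,u_0^\top Gv}\Big)T_{L^*}.$$
By (3), $T_{L_t}N_0T_{L_t}^*\equiv\Sigma^*$, so all these gains are optimal for white noise. Moreover,
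$$\phi_t:=u_1^\top G_{L_t}v=\frac{u_1^\top Gv}{1+t\,u_0^\top Gv}.$$

Both $u_0^\top Gv$ and $u_1^\top Gv$ equal $z^{-1}+O(z^{-2})$ at infinity. The functions $x\mapsto(1+tx)^{-1}$, for distinct $t$, are linearly independent near $x=0$. Hence the $\phi_t$ are linearly independent. So are their real parts on the circle, because the $\phi_t$ are strictly causal.

Fix $q=2+nm+(nm)^2$ distinct small values $t_j$, and let $\mathcal H$ be the real span of the functions $\operatorname{Re}\phi_{t_j}$. This space has dimension $q$, and its elements are continuous, even in frequency, and of mean zero. By equivalence of norms on $\mathcal H$, there is $c_0>0$ with
$$\max_j\Big|\int\eta\operatorname{Re}\phi_{t_j}\Big|\ge c_0\|\eta\|_\infty\qquad(\eta\in\mathcal H).\tag{7}$$
Let
$$\mathcal K=\{L_{t_j}+xvu_1^\top:\ 1\le j\le q,\ |x|\le x_0\},$$
with $x_0>0$ small enough that $\mathcal K\subset\mathcal S$. None of these choices depends on $\Psi,\gamma,\epsilon$ or $\bar L$.

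Put $s_L=\operatorname{tr}(T_LN_0T_L^*)$. Requiring $L\mapsto\int\eta s_L$ and its first two derivatives to vanish at $\bar L$ imposes fewer than $q$ linear conditions on $\eta$. Choose a solution $\eta\in\mathcal H$ with $\|\eta\|_\infty=1$, and set $N=(1+\epsilon\eta)N_0$. This noise is $\epsilon$-white, and $J=J^0+\epsilon\int\eta s_L$. This proves part 1.

For $L=L_{t_j}+xvu_1^\top\in\mathcal K$, Lemma 1 gives, uniformly on the circle,
$$s_L=J^*-2\sigma x\operatorname{Re}\phi_{t_j}+O(x^2).$$
Since $\eta$ and $\phi_{t_j}$ have mean zero,
$$J(L)\le J^*-2\sigma x\epsilon\int\eta\operatorname{Re}\phi_{t_j}+Cx^2 .$$
Choose $j$ by (7), and take $x=\pm x_1\epsilon$ with the favorable sign, where $x_1=\min\{x_0,\sigma c_0/C\}$. Then $J(L)\le J^*-2c\epsilon^2$ for $c=\sigma c_0x_1/2$.

The penalized cost at this gain is at most $J^*-c\epsilon^2$. At $\bar L$ it equals $J^0(\bar L)+\gamma\Psi(\bar L)\ge J^*$. This proves part 2. The last claim holds because the white-noise Hessian at $L^*_\gamma$ is positive definite. ∎

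Fix $\alpha>J^*$. Let $\epsilon^*(\gamma)$ be the supremum of those $\epsilon\in[0,1)$ for which $J_{\rm R}(\cdot,\gamma)$ is gradient dominated on $\mathcal S_{(\alpha,\gamma)}$ under every $\epsilon$-white noise.

**Corollary 1.** *Let Assumption 1 hold and let $H$ have full row rank. As $\gamma\to0$,*
$$\epsilon^*(\gamma)=\begin{cases}\Theta(1)&\text{if }\Sigma^*\succ0,\\[2pt] \Theta(\sqrt\gamma)&\text{if }\Sigma^*\text{ is singular and nonzero.}\end{cases}$$

*Proof.* Theorem 1 gives both lower bounds, and $\epsilon^*\le1$ by definition. In the singular case, apply Theorem 2 with $\Psi=\Omega$ and $\epsilon=C\sqrt\gamma$. The resulting spurious minimizer has cost at most $J^*+\gamma\Omega(L^*)$, so it lies in $\mathcal S_{(\alpha,\gamma)}$ for small $\gamma$. ∎

## V. Failure of Continuation

Theorem 2 guarantees a gap of only order $\epsilon^2$, and it does not say whether an algorithm reaches the spurious point. We now construct a trap with a large gap that continuation cannot avoid.

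### A. Descent runs

Fix the schedule $\gamma_k=\max\{\gamma_0\beta^k,\gamma_{\min}\}$, where $0<\beta<1$ and $0\le\gamma_{\min}\le\gamma_0$. A **descent run with tolerance $\tau$** consists of gains $L_0,L_1,\dots$ and continuous paths in $\mathcal S$ from $L_k$ to $L_{k+1}$ such that:

- $J_{\rm R}(\cdot,\gamma_k)\le J_{\rm R}(L_k,\gamma_k)$ along the $k$th path;
- $\|\nabla J_{\rm R}(L_{k+1},\gamma_k)\|_F\le\tau$.

This covers gradient flow and gradient descent with sufficiently small steps, whose iterates we join by segments. In particular, it covers Algorithm 1 of [13] with exact gradients and a sufficiently small stepsize. The stopping tolerance of that algorithm tends to zero with $\gamma_{\min}$.

### B. The construction

Let $H=I_2$, and let $A$ be any nonsymmetric real $2\times2$ matrix with a simple eigenvalue $a>1$. A common orthogonal change of state and output coordinates preserves $J$, $\Omega$ and gradient norms. We may therefore assume
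$$A=\begin{bmatrix}a&h\\0&a'\end{bmatrix},\qquad h(a-a')>0 .$$
Put $b=1/a$ and $\delta=\epsilon^3$. Let $\xi=0$, and let $\omega$ have spectral density $w\,rr^\top$, where
$$r=\begin{bmatrix}1\\-\delta/h\end{bmatrix},\qquad w(e^{i\theta})=1+\frac\epsilon2(\cos2\theta-b\cos\theta).\tag{8}$$
This noise is $\epsilon$-white with $Q=0$ and $R=rr^\top$. It can be realized as a second-order moving average of independent signs, and hence as bounded noise.

Write $F=A_L$, so that $U_L=(zI-F)^{-1}(zI-A)$ and $J(L)=\int w\|U_Lr\|^2$. Let $\bar J$ denote this cost at $\epsilon=0$, and define
$$\mathcal M=\Big\{L:\ F=\begin{bmatrix}b&s\\0&d\end{bmatrix},\ s\in\mathbb R,\ |d|<1\Big\}.$$

The hyperplane $F_{12}=0$ will act as a wall. All gains with small error lie on its negative side, while the penalty favors its positive side. On the positive side, fitting the color brings the cost just below that of the entire wall.

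**Proposition 1.** *There is $C$, depending only on $A$, such that the following hold for all small $\epsilon>0$ and all $L\in\mathcal S$.*

1. *$\bar J\ge a^2$, with equality exactly on $\mathcal M$. Every minimizer of $\Omega$ over $\mathcal M$ has $s>0$.*
2. *$J(L)\ge a^2-2a^2\epsilon^2-C\epsilon^3\Omega(L)$.*
3. *If $F_{12}\ge0$, then $J(L)\ge(1-\epsilon)(a-\delta)^2$.*
4. *If $F_{12}=0$, then $J(L)\ge a^2-C\epsilon^3$.*
5. *Some stabilizing Kalman gain for $(Q,R)$ has zero steady-state estimation error and prediction error $J=\|r\|^2$.*

*Moreover, for each $L^\dagger\in\mathcal M$ with $s>0$, there are $c_1>0$ and gains $L_\epsilon\to L^\dagger$ such that, for small $\epsilon$,*
$$J(L_\epsilon)\le a^2-c_1\epsilon^2.\tag{9}$$

*Proof.* Let $e_1,e_2$ be the standard basis, and put $\hat J(L)=\int w\|U_Le_1\|^2$. For $L'\in\mathcal M$ we have $U_{L'}e_1=\frac{z-a}{z-b}e_1$, which has norm $a$ on the circle. With $\chi=G_L(L'-L)$, Lemma 1 gives
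$$\hat J(L)=a^2\Big(1+2\operatorname{Re}\int(w-1)\chi_{11}+\int w\|\chi e_1\|^2\Big).\tag{10}$$

*Part 1.* At $\epsilon=0$, (10) becomes $\bar J=a^2(1+\|\chi e_1\|_2^2)$. This equals $a^2$ exactly when $Le_1=L'e_1$, that is, on $\mathcal M$.

On $\mathcal M$, the only entries of $T_L$ that involve $s$ are
$$\frac{s}{(z-b)(z-d)}\qquad\text{and}\qquad\frac1{z-b}\Big(s\,\frac{z-a'}{z-d}-h\Big).$$
Thus $\Omega=\|T_L\|_2^2-2$ is a convex quadratic in $s$ for fixed $d$. By the Poisson formula, its slope at $s=0$ is
$$-2h\int\frac1{|z-b|^2}\operatorname{Re}\frac{z-a'}{z-d}=-\frac{2h(1-a'b)}{(1-b^2)(1-db)}<0 .$$
Its minimum is therefore attained at some $s>0$.

*Part 2.* With $x=\|\chi e_1\|_2$ and $\epsilon\le1/2$, (10) gives
$$\hat J\ge a^2\big(1-2\epsilon x+(1-\epsilon)x^2\big)\ge a^2(1-2\epsilon^2).$$
Next, $\|U_Le_2\|_2^2\le1+\Omega$ and $\Omega\ge\operatorname{tr}Y_L\ge2$. The triangle inequality gives
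$$\big|\sqrt J-\sqrt{\hat J}\big|\le\frac\delta{|h|}\sqrt{2(1+\Omega)}\le\frac{2\delta}{|h|}\,\Omega.\tag{11}$$
These two bounds imply part 2.

*Part 3.* The first entry of $U_Lr$ is
$$f(z)=\frac{(z-F_{22})(z-a+\delta)-\delta F_{12}(z-a')/h}{p_L(z)}.$$
The numerator is a real monic quadratic. If $F_{12}\ge0$ and $\epsilon$ is small, it is nonpositive at $z=a-\delta$, so it has a real root at least $a-\delta$. The denominator is monic and stable. Jensen's inequality and Jensen's formula give
$$\int|f|^2\ge\exp\int\log|f|^2\ge(a-\delta)^2 .$$
Since $w\ge1-\epsilon$, part 3 follows.

*Part 4.* If $F_{12}=0$, then $f=(z-a+\delta)/(z-x)$, where $x=F_{11}\in(-1,1)$. On the circle,
$$|f|\ge\Big(1-\frac\delta{a-1}\Big)\,a\,|1+\varphi|,\qquad\varphi=\frac{x-b}{z-x}.$$
We have $w=1+\frac\epsilon4(z^2+z^{-2}-bz-bz^{-1})$ and $\varphi=(x-b)(z^{-1}+xz^{-2}+\cdots)$. Hence $\int w\varphi=\epsilon(x-b)^2/4\ge0$. It follows that $\int w|1+\varphi|^2\ge1$, which proves part 4.

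*Part 5.* The vectors $r$ and $Ar$ are independent, because $\delta\neq0$ and $a-\delta\ne a'$. Define $F$ by $Fr=Ar$ and $FAr=0$. It is nilpotent, and $L=A-F$ satisfies $Lr=0$. No noise enters the state error, and $U_Lr=r$.

Finally, take $L^\dagger$ with parameters $(s,d)$ and change the entry $F_{21}$ from $0$ to a small number $t$. Put $g=1/((z-b)(z-d))$. Since $\int wg=\epsilon/4$,
$$\hat J=a^2\int w\,\frac{1+t^2|z-d|^{-2}}{|1-stg|^2}=a^2\Big(1+\frac{st\epsilon}2+O(t^2)\Big).$$
Take $t$ to be a sufficiently small fixed negative multiple of $\epsilon$. By (11), $J=\hat J+O(\epsilon^3)$ at these gains, and (9) follows. ∎

### C. The trapping theorem

**Theorem 3.** *Let $H=I_2$, let $A$ be nonsymmetric with a simple eigenvalue $a>1$, and let the noise be (8). Fix $\zeta,\alpha,\gamma_0>0$ and $\beta\in(0,1)$.*

1. *For every sufficiently small $\epsilon>0$, a stabilizing Kalman gain has $J\le1+\zeta$. Yet there is $\tau>0$ such that, for every $\gamma_{\min}$, every gain on every descent run with tolerance $\tau$ that starts in $\mathcal S_{(\alpha,\gamma_0)}$ has*
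$$J\ge a^2-\zeta .$$
2. *Let $\Psi\ge0$ be any continuous penalty whose sublevel sets are compact subsets of $\mathcal S$. There is $c_\Psi>0$ such that, for all small $\epsilon$ and all $0<\gamma\le c_\Psi\epsilon^2$, the cost $J+\gamma\Psi$ has a local minimizer with $J\ge a^2-\zeta$.*

Part 1 includes all smaller tolerances, and in particular runs that end each stage exactly at a stationary point.

*Proof.* The bound for the Kalman gain is Proposition 1(5). All asymptotic statements below refer to $\epsilon\to0$ and are uniform over runs.

Let $\Omega^*$ be the minimum of $\Omega$ over $\mathcal M$, attained at $L^\dagger$, and take $L_\epsilon$ and $c_1$ from (9). By Proposition 1(1) and compactness of sublevel sets, there is $\Delta>0$ with
$$\Omega\ge\Omega^*+3\Delta\quad\text{on }\mathcal M\cap\{s\le0\}.\tag{12}$$
Since $J\to\bar J$ uniformly on compact subsets of $\mathcal S$, we also have the following fact.

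**(∗)** If $\epsilon\to0$ along a sequence of gains with bounded $\Omega$ and $\limsup J\le a^2$, then a subsequence converges to a point of $\mathcal M$.

Let $c$ be the constant of Theorem 1 for the level $\alpha$ and the fixed white model $Q=0$, $R=e_1e_1^\top$. That model satisfies Assumption 1 by Proposition 1(1). Set
$$B=\max\{1,\ 4/c^2,\ 2a^2/\Delta\},$$
and assume $B\epsilon^2\le\gamma_0$. Since $\Omega\ge0$, the current regularized cost is at most $\alpha$ throughout a run.

*Step 1: early stages.* While $\gamma_k\ge B\epsilon^2$, we have $\Omega\le\alpha/\epsilon^2$. Proposition 1(2) then gives $J\ge a^2-O(\epsilon)$. This settles runs that have no later stage.

Otherwise, let $k$ be the last stage with $\gamma_k\ge B\epsilon^2$, and write $\bar\gamma=\gamma_k$ and $\bar L=L_{k+1}$. Then $B\epsilon^2\le\bar\gamma<B\epsilon^2/\beta$, and $\bar\gamma$ depends on neither the run nor $\gamma_{\min}$.

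*Step 2: stage $k$ is solved almost globally.* Conjugating $w\,rr^\top-e_1e_1^\top$ by $(e_1e_1^\top+\bar\gamma I)^{-1/2}$ gives a matrix of norm at most
$$\epsilon+O(\delta/\sqrt{\bar\gamma})\le2\epsilon\le c\sqrt{\bar\gamma}.$$
Thus (6) holds relative to the fixed white model, and $J_{\rm R}(\cdot,\bar\gamma)$ is gradient dominated on $\mathcal S_{(\alpha,\bar\gamma)}$. Choose $\tau$ so that the cost at $\bar L$ is within $\epsilon^3$ of the minimum. Comparison with $L_\epsilon$ gives
$$J(\bar L)+\bar\gamma\,\Omega(\bar L)\le a^2-c_1\epsilon^2+\bar\gamma\,\Omega^*+o(\epsilon^2).\tag{13}$$

*Step 3: this stage ends on the wrong side.* By (13) and Proposition 1(2),
$$(\bar\gamma-C\epsilon^3)\,\Omega(\bar L)\le\bar\gamma\,\Omega^*+2a^2\epsilon^2\le\bar\gamma(\Omega^*+\Delta).$$
Hence $\Omega(\bar L)\le\Omega^*+2\Delta$ for small $\epsilon$. Also $J(\bar L)\le a^2+O(\epsilon^2)$. By (∗) and (12), $\bar L$ has $F_{12}>0$ for all small $\epsilon$.

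*Step 4: the run cannot cross the wall.* By (13), all gains from $\bar L$ onward lie in
$$\mathcal D=\{L\in\mathcal S:J(L)\le a^2+\bar\gamma\,\Omega^*\}.$$
Put $\Omega_-=\inf_{\mathcal D}\Omega$. By (∗), $\Omega_-\ge\Omega^*-o(1)$.

At stage $j$, consider the potential $J+\gamma_j(\Omega-\Omega_-)$. On $\mathcal D$, it is at least $J$ and does not increase when $\gamma_j$ is lowered. Within a stage, it never exceeds its starting value. By (13), every gain from $\bar L$ onward therefore satisfies
$$J\le a^2-c_1\epsilon^2+\bar\gamma(\Omega^*-\Omega_-)+o(\epsilon^2)\le a^2-\tfrac12c_1\epsilon^2 .$$
By Proposition 1(4), the rest of the run never meets $F_{12}=0$. By continuity, it remains in $F_{12}>0$. Proposition 1(3) completes part 1.

For part 2, let $c_\Psi=c_1/(2\Psi(L^\dagger)+2)$. For small $\epsilon$ and $0<\gamma\le c_\Psi\epsilon^2$, the set
$$\{L\in\mathcal S:\ F_{12}\ge0,\ J+\gamma\Psi\le a^2-\tfrac12c_1\epsilon^2\}$$
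is compact and contains $L_\epsilon$. By Proposition 1(4), it misses the wall. A minimizer over this set is therefore a local minimizer over $\mathcal S$, and Proposition 1(3) bounds its error. ∎

The factor $a^2$ is arbitrarily large, with only two states. With white noise of the same covariance, every stage has a single stationary point, and its error tends to $\|r\|^2$ as $\gamma\to0$. The failure is therefore caused by the color.

The dependence of $R$ on $\epsilon$ is necessary. For fixed $(Q,R)$ satisfying Assumption 1, Theorem 1 shows that an accurate run reaches error $J^*+O(\epsilon)$ at a stage $\gamma\asymp\epsilon^2$, and later stages preserve this bound.

The bad minima also occur for positive definite covariances. Indeed, $J_{\rm R}+2\gamma$ is the unregularized error for an $\epsilon$-white noise with covariances $\gamma I$ and $rr^\top+\gamma I$. Apply part 2 with $\Psi=\Omega$ and very small $\gamma$. It follows that the unimodality established in [7], [9] has no margin against color that is uniform over the covariances.

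## VI. A Determinant Cost Removes the Obstruction

Theorem 2 rules out a remedy based on changing the penalty. Lemma 2 suggests changing the loss, so that residuals are weighted by their own covariance. For $\Phi=N+\gamma I$,
$$\Gamma_L=\operatorname{Cov}(\nu)+\gamma\int T_LT_L^* ,$$
where the second term is computable from $(A,H,L)$. Minimizing $\log\det\Gamma_L$ is a regularized form of the classical maximum likelihood criterion [15]. Its unimodality under a correctly specified model is discussed in [9].

**Theorem 4.** *Given $n,m$ and $\bar\rho<1$, there is $\epsilon_0>0$ with the following property. Let $\gamma>0$ and $\rho(A_{L_\gamma^*})\le\bar\rho$, and let the noise be $\epsilon$-white with $\epsilon\le\epsilon_0$. Then $\log\det\Gamma_L$ has exactly one stationary point $\hat L$ in all of $\mathcal S$, and*
$$\Gamma_{\hat L}\preceq\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^m\Gamma_L\qquad\text{for every }L\in\mathcal S .$$

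*Proof.* Take $\epsilon_0\le1/3$ and $\Pi=N_0+\gamma I$. Let $f_t=\log\det\Gamma_L$ for the density $\Pi+t(N-N_0)$. Then $|\partial_tf_t|\le m$. Each $f_t$ has compact sublevel sets, because $\Gamma_L\succeq\gamma I$ and $\operatorname{tr}\Gamma_L\ge\gamma\Omega(L)$. By Lemma 1(3), with $W=\Sigma_L^{-1}$, the only stationary point of $f_0$ is $L_\gamma^*$.

At a stationary point of $f_t$, change output coordinates so that $\Gamma_L=I$. This preserves the closed-loop matrices and the relative bound on the noise. In the new coordinates, $L$ is stationary for $\operatorname{tr}\Gamma_L$, and $\frac34I\preceq\Sigma_L\preceq\frac32I$. Lemma 2 applies with $\kappa\le2$.

Since $\int\psi=0$, Lemma 1 gives
$$\|\mathrm d\Gamma_L[V]\|_F\le2\|\psi\|_2\|S_L-\Sigma_L\|_\infty\le C\epsilon\|\psi\|_2 .$$
Consequently,
$$\mathrm d^2f_t[V,V]=\mathrm d^2\operatorname{tr}\Gamma_L[V,V]-\|\mathrm d\Gamma_L[V]\|_F^2\ge\big(\tfrac34-C^2\epsilon^2\big)\|\psi\|_2^2 .$$
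For small $\epsilon_0$, all stationary points are therefore nondegenerate. Lemma 3, with $\ell$ arbitrary, shows that the global minimizer $\hat L$ is the only one.

Let $\Sigma'=\Sigma_{L_\gamma^*}$. Every $L$ satisfies $\Gamma_L\succeq(1-\epsilon)\Sigma'$, and $\det\Gamma_{\hat L}\le(1+\epsilon)^m\det\Sigma'$. Hence each eigenvalue of $\Sigma'^{-1/2}\Gamma_{\hat L}\Sigma'^{-1/2}$ is at most $(1+\epsilon)^m/(1-\epsilon)^{m-1}$. The claimed inequality follows. ∎

Under Assumption 1, one $\bar\rho$ serves for all $\gamma$, as shown in the proof of Theorem 1. The margin is also uniform in the construction of §V. To see this, put $u=(zI-A)r$ and $P=I+(zI-A)(zI-A)^*$. Then
$$|p_{L_\gamma^*}|^2\det\Sigma'=\det(uu^*+\gamma P)=\gamma\,(\gamma+u^*P^{-1}u)\det P .$$
For small $\epsilon$, we have $\|u\|\ge(a-1)/2$ on the circle. For $\gamma\le1$, the ratio $\max|p_{L^*_\gamma}|/\min|p_{L^*_\gamma}|$ is therefore bounded in terms of $A$ alone. The maximum is at least $1$, and the minimum is at most $2(1-\rho(A_{L_\gamma^*}))$, which gives the margin.

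Thus, on the same noise that traps every descent run in Theorem 3, the determinant cost has a single stationary point. Its prediction error is at most $1+O(\epsilon)$ for sufficiently small $\gamma$.

## VII. Conclusions

We determined how much noise color the Riemannian-regularized Kalman problem tolerates. Given a stabilizing optimal gain and a full-row-rank output matrix, the tolerance is of constant order for a nonsingular innovation covariance and of order $\sqrt\gamma$ for a singular nonzero one. No fixed smooth penalty improves the latter order. On unstable two-state systems, arbitrarily weak color can trap continuation at an arbitrarily large multiple of the Kalman error, while a determinant cost avoids the trap.

Our trapping theorem concerns descent runs. Escape times for stochastic methods that allow uphill moves remain open, as does the exact tolerance when a singular innovation covariance is combined with a marginally stable optimal filter.
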